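# Inferring Context-Sensitive L-systems Faster than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic Lindenmayer system (L-system) rewrites all letters of a string at once, by rules that may inspect $k$ letters to the left and $l$ letters to the right. The inductive inference problem asks for such a system that generates a given sequence of strings. McQuillan, Bernard and Prusinkiewicz solve it by trying about $q^r$ combinations of successor lengths, where $q$ is the length of the longest string and $r$ is the number of distinct letters-in-context in the data. We give a deterministic algorithm that runs in time $2^{O(r^2)}q^{0.568r}S^{O(1)}$ on every input of total length $S$. This lowers the degree of the polynomial for each fixed $r$ above an absolute constant. The bound covers context-free systems and the matching of patterns with $r$ variables. We also show that, under the Exponential Time Hypothesis and with erasing rules allowed, the best possible degree for $m\ge2$ letters is $\Theta(m^{k+l+1})$.

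## 1 Introduction

L-systems are parallel rewriting systems, widely used to model the development of plants [2]. Building a model by hand is laborious, and this motivates *inductive inference*: recovering the rules from the first strings that they generate. Decidability for deterministic context-free systems (D0L-systems) is classical [3], as is the use of letter counts to shorten the search [4].

McQuillan, Bernard and Prusinkiewicz [1] treat deterministic systems with $m$ letters and context sizes $k,l$. Their Proposition 4 gives the running time $O(q^{(m+1)^{k+l+1}}(k+l)S)$, where $q$ is the length of the longest input word and $S$ is the total length. Its proof gives the sharper bound $O(q^r(k+l)S)$, where $r$ is the number of letters-in-context that occur. The algorithm tries every length for every successor. Later work showed that the problem is NP-complete for unrestricted alphabets [5], and reduced the D0L case to independent set and satisfiability [6].

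The problem is closely related to matching patterns with variables, surveyed in [7]. Ibarra, Pong and Sohn [8] match a pattern with $r$ variables against a word of length $q$ in time $O(q^r)$, with refinements based on counting occurrences. Faster methods exist for restricted patterns, such as those of bounded treewidth [9], and the problem is W[1]-hard in the number of variables [10]. We know of no earlier algorithm, for either problem, with worst-case exponent $cr+O(1)$ for a constant $c<1$.

In this paper we obtain such an algorithm, with
$$c=\gamma:=\tfrac12(1+\mathrm e^{-2})<0.568 .$$
Its running time is $2^{O(r^2)}q^{\gamma r}S^{O(1)}$ (Theorem 2). If some compatible system has successors of length at most $B$, then $q$ can be replaced by $B$. The algorithm guesses short successors completely, guesses the lengths of long ones only approximately, and recovers the missing information from the words themselves.

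We then prove that, under the Exponential Time Hypothesis (ETH), the exponent cannot be improved by more than a constant factor as a function of $m,k,l$ (Theorem 3). The reduction uses erasing productions, which are also permitted in [1].

Several ingredients are borrowed. Kosolobov, Manea and Nowotka [11] match one-variable patterns by following a subword of the variable, with separate periodic and non-periodic cases. We use this device, and Lemma 2 below is essentially their Lemmas 8 and 9. Varying the exponents of a primitive word subject to linear equations is standard for word equations [12], and integer programming was suggested for patterns in [8]. What is added here is a way to apply these tools to many variables at once. It lets us pay only for an approximate length of each long variable, however often that variable occurs.

## 2 Preliminaries

Positions in a word $w$ are numbered from $0$, and $w[a,b)$ is the subword at positions $a,\dots,b-1$. The empty word is $\varepsilon$.

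**L-systems.** Let $V$ be an alphabet of $m$ letters and let $k,l\ge0$. The *window* of a position in a word is the triple $u<a>v$ formed by its letter $a$, the $k$ preceding letters and the $l$ following letters. The contexts $u,v$ are shortened only where the word ends. A *deterministic $(k,l)$-system* has an axiom and assigns a *successor* in $V^*$ to each window. We write $w\Rightarrow w'$ if $w'$ is the concatenation of the successors of the windows of $w$. This is the maximal context form of [1], and every system of [1] can be put in this form. The case $k=l=0$ gives the D0L-systems.

A system is *compatible* with $\varrho=(w_1,\dots,w_n)$ if its axiom is $w_1$ and $w_1\Rightarrow\cdots\Rightarrow w_n$. We may assume that only $w_n$ can be empty. Put $S(\varrho)=\sum_i|w_i|$, and let $\Delta_{k,l}(\varrho)$ be the set of windows of $w_1,\dots,w_{n-1}$. Only successors of these windows need to be output. Their number is at most $(m+1)^{k+l+1}$, and less than $4m^{k+l+1}$ if $m\ge2$.

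**Equations.** An *equation* has the form $\alpha=w$, where $w\in V^*$ and $\alpha$ is a word of letters and variables. A *solution* of a system of equations is a map $h$ from variables to $V^*$, extended to a morphism that fixes $V$, with $h(\alpha)=w$ in every equation. It is *non-erasing* if no variable is mapped to $\varepsilon$. Under a solution, each occurrence of a variable occupies an interval $[a,b)$ of its right-hand side. The *size* of a system is its total length.

**Periods.** A word $w$ has *period* $p\ge1$ if $w[i]=w[i+p]$ whenever both are defined. Let $\mathrm{pre}_p(w)$ be the length of the longest prefix of $w$ with period $p$. The theorem of Fine and Wilf [13] implies that a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

**Lemma 1.** *Let $w$ have least period $p$.*

*(a) If a subword of length at least $p+p'$ has period $p'$, then $p$ divides $p'$. In particular, every subword of length at least $2p$ has least period $p$.*

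*(b) Two occurrences in $w$ of the same word of length at least $p$ are a multiple of $p$ apart.*

*Proof.* No subword of length $p$ is a proper power, since otherwise $w$ would have a smaller period. If (a) failed, the theorem of Fine and Wilf would produce such a subword. If (b) failed, a subword of length $p$ would equal a nontrivial rotation of itself, and so would be a proper power. □

A *run of period $p$* is an interval of length at least $2p$, with least period $p$, that cannot be extended with this period. Every interval of length at least $2p$ with least period $p$ lies in exactly one such run. The *root* $P$ of a run is its lexicographically least subword of length $p$. Its *grid points* are the integers congruent modulo $p$ to the starting positions of $P$ in the run.

If $h(x)$ has least period $p$ and length at least $2p$, it has a unique factorization
$$h(x)=u_xP^{z_x}v_x,\qquad |u_x|,|v_x|<p,\quad z_x\ge1, \tag{1}$$
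where $P$ is its least subword of length $p$. Suppose an occurrence $[a,b)$ of $x$ lies in a run of period $p$. Then $a+|u_x|$ is the first grid point at or after $a$, and $b-|v_x|$ is the last one at or before $b$.

**Lemma 2** (cf. [11]). *Let $[s,f)$ be a run of period $p$ in $w$. Suppose that $s\le b\le f$, that the word $g$ occurs at position $b$, and that $f<b+|g|+D$. Then $b$ lies in one of three intervals, of $p$, $1$ and $D$ integers, that can be computed from $f,p,g,D$.*

*Proof.* If $p\le f-b<|g|$, then $g$ has period $p$ up to the end of the run and violates it at the next letter. Hence $f-b=\mathrm{pre}_p(g)$. Otherwise $0\le f-b<p$ or $|g|\le f-b<|g|+D$. □

**Guesses and queries.** Our algorithms are described with guesses, and are run deterministically by trying all options. The *cost* of a computation path is the product of the numbers of options of its guesses. A search tree whose paths all have cost at most $C$ has at most $C$ leaves. We analyze the path on which all guesses are true. Any path is abandoned if an instruction cannot be carried out or a stated bound is exceeded, and every output is checked against the input.

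We often need the values of many affine forms at one unknown vector $\xi\in\mathbb Z^d$. A form $\varphi$ is *determined* if its linear part lies in the rational span of the linear parts of the forms evaluated so far. To *query* $\varphi$, given a list of at most eight candidates for $\varphi(\xi)$, we compute the value by linear algebra if $\varphi$ is determined, and guess it from the list otherwise. Each guess increases the dimension of the span. Thus any number of queries has total cost at most $8^d$.

Finally, an integer linear program with $d$ variables and bit length $L$ can be solved, or found infeasible, in time $d^{O(d)}L^{O(1)}$ [14].

## 3 Inferring L-Systems

We address the following problem.

> **Deterministic inductive inference problem**: Given $V$, context sizes $k,l\ge0$ and a sequence $\varrho$ of words over $V$, find a compatible deterministic $(k,l)$-system or report that there is none.

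We work with systems of equations and return to L-systems in Section 3.3. An intermediate algorithm, given first, solves systems of a special form without any factor $q^{\Omega(r)}$. Section 3.2 brings an arbitrary system into that form.

### 3.1 Framed Systems

A system is *framed* if each variable has one of the following types.

- An *initial* variable occurs only as the first symbol of left-hand sides.
- A *final* variable occurs only as the last symbol of left-hand sides.
- A *periodic* variable $x$ comes with a number $p_x$, and each of its occurrences is assigned a run of period $p_x$ in the corresponding right-hand side.

A solution *fits* the frame if every occurrence of a periodic variable lies in its assigned run and has length at least $2\max_x p_x$.

*Anchors* for a variable $y$ under a solution $h$ are positions, one inside each occurrence of $y$, that all have the same offset within $h(y)$. The offset itself need not be known. Given anchors, we can *cut* $y$. We replace $y$ by $y'dy''$, where $d$ is the letter at the anchors, split the equations at these letters, and delete the letters. The new variable $y'$ is final and $y''$ is initial.

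The solution $h$ induces a solution of the new system, and every solution of the new system gives one of the old system. Whenever a right-hand side is split or shortened, assigned runs are intersected with what remains. They still contain their occurrences, so they are still runs.

**Proposition 1.** *Given a framed system of size $N$ with $\nu$ variables that has a fitting solution, some solution can be found in time $2^{O(\nu^2)}N^{O(1)}$.*

*Proof.* Suppose first that there are no periodic variables. Each equation then has at most two variable occurrences, one at each end. Join two variables if they share an equation. In a connected component, the length of one variable determines the lengths of all the others, and hence their values. So each component is solved separately by trying at most $N+1$ lengths.

Otherwise let $h$ be a fitting solution and let $p$ be the largest $p_x$. We describe a round that removes the periodic variables with $p_x=p$. Call these variables *active*. The value of an active variable has least period $p$ and length at least $2p$, and the run of each of its occurrences is known. Two occurrences are *neighbours* if only letters separate them on a left-hand side.

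*Step 1: trimming.* Suppose that a final variable $y$, not yet trimmed in this round, is the right neighbour of an active occurrence $[a,b)$. Let $[s,f)$ be the run of that occurrence, $w$ the right-hand side, and $g$ the separating word. Guess whether $f\ge b+|g|+2p$.

- If so, $h(y)$ ends with the known word $w[f,|w|)$. Remove this suffix from $y$ and from the right-hand side of every equation ending in $y$. The remaining value has least period $p$ and length at least $2p$. Make $y$ active, and assign to each of its occurrences the run of period $p$ that ends its right-hand side.
- If not, Lemma 2 with $D=2p$ places $|h(y)|=|w|-b-|g|$ in one of four known intervals of at most $p$ non-negative integers. Guess the interval, and remove from $y$ a suffix whose length is the lower endpoint. The remaining value is shorter than $p$.

Initial variables are trimmed symmetrically. Repeat until every initial or final neighbour of an active occurrence has been trimmed.

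*Step 2: finding the blocks.* A *block* is a maximal sequence of successive neighbouring active occurrences that have the same run. The blocks are known. Consider a block with run $[s,f)$ in $w$. Let its last occurrence end at $b$, and let $g$ be the maximal word of letters that follows on the left-hand side. We claim that
$$f<b+|g|+2p. \tag{2}$$

If $g$ ends the equation, or is followed by an inactive final variable, then $f\le|w|<b+|g|+p$. Otherwise $g$ is followed by an active or periodic variable $y$ with $|h(y)|\ge2p$. If (2) failed, the first $2p$ letters of this occurrence would lie in $[s,f)$. For an active $y$, its run would then be $[s,f)$, contrary to the maximality of the block. For an inactive $y$, these letters would have period $p_y<p$, contrary to Lemma 1(a). This proves (2). The mirror image of (2) holds at the start of the block.

Factor the active values as in (1). Let $\xi$ consist of the lengths of all variables and the numbers $|u_x|,|v_x|$ for active $x$. Suppose a block consists of occurrences $[a_i,b_i)$ of variables $x_i$, for $1\le i\le j$. The grid points
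$$\hat a_i=a_i+|u_{x_i}|,\qquad \hat b_i=b_i-|v_{x_i}|$$
are known affine forms in $\xi$.

By (2) and Lemma 2, $b_j$ lies in one of four intervals of at most $p$ integers, so $\hat b_j$ has at most eight candidates. The same holds for $\hat a_1$. If $g_i$ is the word between occurrences $i$ and $i+1$, then $\hat a_{i+1}-\hat b_i$ is a multiple of $p$ in $[|g_i|,|g_i|+2p)$, so it has two candidates. Query all these forms, for all blocks.

*Step 3: choosing the exponents.* The exponents $z_x\ge1$ of the active variables satisfy, for each block,
$$p\sum_{i=1}^{j}z_{x_i}=\hat b_j-\hat a_1-\sum_{i=1}^{j-1}(\hat a_{i+1}-\hat b_i). \tag{3}$$
The right-hand sides are now known. Find any solution $(z_x^*)$ of these equations in positive integers. Let $h^*$ be obtained from $h$ by replacing each $z_x$ in (1) by $z_x^*$.

Within a block with root $P$, each word $v_{x_i}g_iu_{x_{i+1}}$ lies between two grid points, and so is a power of $P$. The image of the block is therefore $u_{x_1}P^{(\hat b_j-\hat a_1)/p}v_{x_j}$ under $h$. By (3) it is the same word under $h^*$. Thus $h^*$ is a solution, and all inactive occurrences keep their values and positions.

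We do not know $h^*$, but we can compute where the power of $P$ starts in each active occurrence under $h^*$:
$$a_1^*=\hat a_1,\qquad a_{i+1}^*=a_i^*+pz_{x_i}^*+(\hat a_{i+1}-\hat b_i).$$
These positions are anchors under $h^*$. Cut every periodic variable with $p_x=p$. The result is a framed system in which $h^*$ induces a fitting solution, and the next round is analyzed with this solution.

There are at most $\nu$ rounds and never more than $2\nu$ variables. In each round, trimming and queries cost $2^{O(\nu)}$, and the integer program takes time $\nu^{O(\nu)}N^{O(1)}$. Undoing the cuts and trims turns a solution of the last system into a solution of the first. □

### 3.2 Framing an Arbitrary System

The next algorithm reads the equations from left to right, knowing positions only up to an error $O(t)$. The difficulty is to keep these errors from accumulating.

**Proposition 2.** *Suppose we are given a system of size $N$ with $r$ variables, an integer $t\ge1$, bounds $\beta_x$, and a division of the variables into* short *and* long *ones, with $\beta_x\le32t$ for short $x$. Suppose there is a solution $h$ with $|h(x)|<\beta_x$ for all $x$ and $|h(x)|\ge16t$ for long $x$. Then, at cost*
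$$2^{O(r^2)}\prod_{x\text{ short}}(\beta_xt)\prod_{x\text{ long}}(\beta_x/t) \tag{4}$$
*and in polynomial time per path, we can construct a framed system of size $O(N)$ with at most $3r$ variables. It has a fitting solution, and each of its solutions yields a solution of the given system.*

*Proof.* Call a long variable *periodic* if its value has a period at most $t$, and *rigid* otherwise. Guess these types. For periodic $x$, let $p_x$ be the least period of $h(x)$.

*Preparation.* We first arrange that
$$\mathrm{pre}_p(h(y))<32t\quad\text{for all rigid }y\text{ and all }p\le t. \tag{5}$$
Let $L$ be the length of the longest prefix of $h(y)$ with a period at most $t$, and let $p$ be the least period of this prefix. If $L\ge32t$, replace $y$ by $y_1y$, where the new periodic variable $y_1$ takes the first $L-16t$ letters. We need only guess which variables to split, and not $L$.

The first $16t+1$ letters of the new $h(y)$ have no period $p'\le t$. Indeed, Lemma 1(a) would give $p\mid p'$, and the old prefix could then be extended with period $p$. So $y$ remains long and rigid, and it satisfies (5). There are now at most $2r$ long variables.

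For periodic $x$ and long $y$, put $\pi_{xy}=\mathrm{pre}_{p_x}(h(y))$. Guess

- the length of every short variable $x$, with at most $\beta_x$ options;
- $\lfloor|h(y)|/t\rfloor$ for every rigid $y$, with $O(\beta_y/t)$ options;
- $\lfloor\min(\pi_{xy},32t)/t\rfloor$ for every such pair $x,y$, with $33$ options.

Let $\xi$ consist of the lengths of the long variables, the numbers $|v_x|$ from (1) for periodic $x$, and the numbers $\pi_{xy}$. Its dimension is $O(r^2)$. Both endpoints of every occurrence are known affine forms in $\xi$.

An occurrence $[a,b)$ is *located* if we know an integer $a^-$ with $a^-\le a<a^-+2t$. A *gap* is a maximal, possibly empty, word of letters and short variables on a left-hand side. We scan the equations one after another, maintaining the following invariant.

> When an occurrence of a long variable is reached, the values of all short variables already passed are known. The occurrence is either located, or it is periodic and its run is known.

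In the first gap of an equation all positions are known exactly, so the invariant holds at the first long occurrence.

*A rigid occurrence.* Let $[a_0,b_0)$ be the first occurrence of the rigid variable $y$ in the whole scan. It is located, and one binary guess gives $\tilde a$ with $\tilde a\le a_0<\tilde a+t$. The *core* of $y$ is the known word $c$ at positions $[\tilde a+6t,\tilde a+8t)$. It occurs in $h(y)$ at the offset $o=\tilde a+6t-a_0$, and $5t<o\le6t$.

For any occurrence $[a,b)$ of $y$, we take as its anchor
$$\mu=a+o=a-a_0+\tilde a+6t.$$
This is a known affine form in $\xi$. Since the occurrence is located, $\mu$ is the start of a copy of $c$ in the known interval $(a^-+5t,a^-+8t)$. We show that $\mu$ has at most six candidates.

If $c$ has no period at most $t$, distinct copies of $c$ are more than $t$ apart, and there are at most three candidates.

Suppose instead that $c$ has least period $p\le t$. Copies at distance at most $t$ overlap in at least $p$ letters and lie in the same run. Hence the copies starting in the interval lie in at most three runs of period $p$. Since $h(y)$ does not have period $p$, the periodic extension of its core meets a mismatch inside $h(y)$, on the left or on the right. On that side, the distance from the anchor to the boundary of the run is the same in every occurrence of $y$, and it can be read from the first occurrence. Three runs and two sides give six candidates.

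Query $\mu$. This places $a$ in a known interval of $t$ integers, and therefore $b$ in a known interval of at most $2t$ integers. In the following gap, guess the position, and hence the value, of each short variable met for the first time. Each such guess has at most $2t$ options. The next long occurrence is then located.

*A periodic occurrence.* Let $[a,b)$ be an occurrence of a periodic variable $x$. If it is located, it contains the known interval $[a^-+2t,a^-+16t)$. By Lemma 1(a), this interval reveals $p_x$ and the run. So in either case of the invariant we know $p=p_x$ and the run $R=[s,f)$. We may have no good estimate of $b$.

Suppose a short variable is met for the first time in the following gap. Let $g$ be the known value of the part of the gap before it. If this occurrence lies in $R$, its value is one of at most $p$ words. Otherwise $f<b+|g|+32t$, and Lemma 2 leaves $O(t)$ possibilities for $b$. Thus its value can be guessed from $O(t)$ options.

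Now let $g$ be the value of the whole gap. Suppose it is followed by an occurrence of a long variable $y$, starting at $a'=b+|g|$. Define
$$\varphi_1=b-|v_x|,\qquad\varphi_2=a'+\pi_{xy}.$$
The value of $\varphi_1$ locates this occurrence. So does the value of $\varphi_2$ if $\pi_{xy}<32t$, by the guess made for $\pi_{xy}$. Exactly one of three cases holds.

(i) *The occurrence of $y$ lies in $R$.* Then $y$ is periodic, $p_y=p$, and its run is $R$.

(ii) *It does not lie in $R$, and $f\ge a'+p$.* Then $\varphi_2=f$ and $\pi_{xy}<|h(y)|$. Moreover $\pi_{xy}<32t$. For rigid $y$ this is (5). For periodic $y$, the inequality $\pi_{xy}\ge2t$ would give $p_y\mid p$ by Lemma 1(a), and hence $\pi_{xy}=|h(y)|$.

(iii) *We have $f<a'+p$.* Lemma 2 with $D=p$ then gives at most six candidates for the grid point $\varphi_1$.

Guessing the case at every gap would be too expensive, so we record what has been learned about case (i). The *key* of the gap consists of $x$, $y$, the residue $|g|\bmod p$, and the first $\min(p,|g|)$ letters of $g$.

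Let $u$ be the last $p$ letters of $h(x)$. Case (i) holds exactly when $gh(y)$ is a prefix of $uuu\cdots$. By Lemma 1(b), the residue $|g|\bmod p$ is then the same for all gaps in case (i) between $x$ and $y$. These gaps therefore have at most two keys, one with $|g|<p$ and one with $|g|\ge p$.

Conversely, suppose a gap has a value $g'$ with period $p$, and has the same key as a gap $g$ in case (i). Then either $g'=g$, or $g'$ is a prefix of $uuu\cdots$ with $|g'|\equiv|g|\pmod p$. So this gap is also in case (i).

We proceed by the first of the following rules that applies.

1. If $\varphi_1$ is determined, or if $\pi_{xy}<32t$ and $\varphi_2$ is determined, use its value to locate the occurrence of $y$.
2. If $g$ has period $p$ and its key has been recorded, conclude that case (i) holds.
3. Guess the case. In case (i), record the key. In case (ii), query $\varphi_2$ with the single candidate $f$. In case (iii), query $\varphi_1$.

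Each rule restores the invariant. Every use of rule 3 records a new key or increases the dimension of the span of the queried forms. Hence rule 3 is used only $O(r^2)$ times.

*The result.* After the scan we know the values of the short variables, anchors for the rigid variables, and the runs of all periodic occurrences. Substitute the short values and cut the rigid variables. Each original variable leaves at most one periodic, one initial and one final variable. The solution induced by $h$ fits, because periodic values have length at least $16t$ and periods at most $t$.

A short variable $x$ has cost $O(\beta_xt)$, and a rigid variable $y$ has cost $O(\beta_y/t)$. All other guesses and queries together cost $2^{O(r^2)}$. Since $\beta_x/t\ge1$ for long $x$, the total is bounded by (4). □

### 3.3 Context-Free and Context-Sensitive L-Systems

Compared with guessing its length, a long variable saves a factor $t$ in (4), while a short variable loses a factor $t$. It remains to choose $t$ well.

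**Theorem 1.** *Given a system of equations of size $N$ with $r$ variables and an integer $B\ge1$, a deterministic algorithm running in time*
$$2^{O(r^2)}B^{\gamma r}N^{O(1)},\qquad\gamma=\tfrac12(1+\mathrm e^{-2}),$$
*finds a solution whenever there is one whose values have length at most $B$. The solution found may have longer values. The same holds for non-erasing solutions.*

*Proof.* We may assume $B\le N$. If $(2B)^{\mathrm e^{-2}}<32$, then $B$ is bounded by an absolute constant. In that case we try all $(B+1)^r$ length vectors, each of which determines at most one solution.

Otherwise let $h$ be a solution with values of length at most $B$. For each $x$, guess the least power of two $\beta_x$ that exceeds $|h(x)|$. With $L=\lfloor\log_2B\rfloor+2$, this costs at most $L^r\le r!\,\mathrm e^L=2^{O(r^2)}N^{O(1)}$. Write $\beta_x=(2B)^{\lambda_x}$, so that $0\le\lambda_x\le1$.

For $\tau\in[\mathrm e^{-2},1]$, let $32t$ be the largest power of two not exceeding $(2B)^\tau$. Call $x$ short if $\beta_x\le32t$, which is equivalent to $\lambda_x\le\tau$. The remaining variables satisfy $|h(x)|\ge\beta_x/2\ge16t$. So Proposition 2 applies, and its cost is $2^{O(r^2)}(2B)^{F(\tau)}$, where
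$$F(\tau)=\sum_{\lambda_x\le\tau}(\lambda_x+\tau)+\sum_{\lambda_x>\tau}(\lambda_x-\tau).$$

Average over $\tau$ with the probability density $1/(2\tau)$ on $[\mathrm e^{-2},1]$. A variable with $\lambda_x\ge\mathrm e^{-2}$ contributes on average
$$\lambda_x+\frac{1-\lambda_x}{2}-\frac{\lambda_x-\mathrm e^{-2}}{2}=\gamma.$$
A variable with $\lambda_x<\mathrm e^{-2}$ contributes $\lambda_x+(1-\mathrm e^{-2})/2<\gamma$. Hence $F(\tau)\le\gamma r$ for some $\tau$.

The algorithm selects, among the $O(\log B)$ powers of two $t\le B$, one that minimizes the products in (4). It then applies Proposition 2, followed by Proposition 1. This gives the stated time.

On the true path, each short variable receives its value under $h$. Each long variable receives a value containing the letter at which it was cut. So the output on this path is non-erasing if $h$ is, and erasing outputs can be discarded when required. □

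In particular, a pattern with $r$ variables can be matched against a word of length $q$ in time $2^{O(r^2)}q^{\gamma r}N^{O(1)}$, where $N$ is their total length. This holds with or without erasing.

**Theorem 2.** *Let $\varrho$ be a sequence of words, $q$ the length of its longest word, and $r=|\Delta_{k,l}(\varrho)|$. A deterministic $(k,l)$-system compatible with $\varrho$ can be found, or shown not to exist, in time*
$$2^{O(r^2)}\,q^{\gamma r}\,S(\varrho)^{O(1)},$$
*where the hidden constants are absolute. Given $B\ge1$ such that some compatible system has successors of length at most $B$, a compatible system can be found within the same bound with $B$ in place of $q$.*

*Proof.* Take one variable for each window in $\Delta_{k,l}(\varrho)$. For $i<n$, let $\alpha_i$ be the sequence of windows of $w_i$, and form the equation $\alpha_i=w_{i+1}$. The solutions are exactly the assignments of successors that generate $\varrho$. The system has size $O(S(\varrho))$, and all values in a solution have length at most $q$. Apply Theorem 1. □

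**Corollary 1.** *For an $m$-letter alphabet, the D0L inference problem can be solved in time $2^{O(m^2)}q^{0.568m}S(\varrho)^{O(1)}$. For fixed $m,k,l$, the deterministic $(k,l)$ inference problem can be solved in time $q^{0.568(m+1)^{k+l+1}}S(\varrho)^{O(1)}$, where the power of $S(\varrho)$ does not depend on $m,k,l$.*

## 4 A Lower Bound on the Exponent

ETH [15] asserts that, for some $\epsilon>0$, 3-SAT with $\nu$ variables has no $O(2^{\epsilon\nu})$-time algorithm. We use the following known consequence (see [16]): for some $\delta>0$, 3-colourability of graphs with $\nu$ vertices and maximum degree at most four cannot be decided in time $O(2^{\delta\nu})$.

### 4.1 Equations with Few Variables

We divide the graph into $\kappa$ groups, as is usual in such reductions [17]. Checking each pair of groups with its own variables would take order $\kappa^2$ variables. The Chinese remainder theorem lets $O(\kappa)$ variables perform all the checks.

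**Proposition 3.** *There is an absolute constant $c_1$ with the following property. Fix $\kappa\ge2$ and $K\ge1$. From a graph $H$ with $\nu$ vertices and maximum degree at most four, one can construct in time $O(2^{c_1\nu/\kappa})$ an equation $\alpha=w$ such that:*

- *$\alpha$ contains no letters and has at most $7\kappa+2$ distinct variables;*
- *$w\in\{0,1\}^*$ begins and ends with $0^K$, and has at least $K$ zeros between any two ones;*
- *over any alphabet containing $0$ and $1$, the equation is solvable if and only if $H$ is 3-colourable.*

*Proof.* Divide the vertices into groups $H_1,\dots,H_\kappa$ of size at most $\lceil\nu/\kappa\rceil$. For each $i\le i'$, distribute the edges between $H_i$ and $H_{i'}$ as evenly as possible among edge groups $E_1,\dots,E_\kappa$. Let $I_{ij}$ be the set of vertices of $H_i$ incident with an edge of $E_j$. At most $4\lceil\nu/\kappa\rceil$ edges meet $H_i$, so
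$$|I_{ij}|\le8\lceil\nu/\kappa\rceil/\kappa+2\kappa .$$
Put $D=3^{\max|I_{ij}|}$, and encode the colourings of each $I_{ij}$ by integers below $D$.

Use Gödel's moduli $M_s=1+s\,\kappa!\,D$ for $1\le s\le\kappa$, with subscripts read modulo $\kappa$. They are pairwise coprime, since a prime dividing two of them would divide $\kappa!\,D$ and hence $1$. Their product $Q$ is $O(3^{8\nu/\kappa})$.

Let $A_i$ be the set of $x\in[0,Q)$ whose residues modulo $M_{i+j}$, for $j=1,\dots,\kappa$, encode colourings of the sets $I_{ij}$ that agree on common vertices. Let $A'_j$ be the set of $y\in[0,Q)$ whose residues modulo $M_{i+j}$, for $i=1,\dots,\kappa$, encode colourings of the sets $I_{ij}$ that together colour $E_j$ properly. These sets are computed by testing every integer in $[0,Q)$. By the Chinese remainder theorem, $H$ is 3-colourable exactly when there are $x_i\in A_i$ and $y_j\in A'_j$ with
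$$x_i\equiv y_j\pmod{M_{i+j}}\quad\text{for all }i,j.$$

Let $J_s\in[1,Q)$ be $1$ modulo $M_s$ and $0$ modulo the other moduli. For fixed $j$, the congruences say that $\sum_iJ_{i+j}x_i\equiv y_j\pmod Q$. Equivalently, some integer $z_j\ge0$ satisfies
$$\sum_iJ_{i+j}x_i+(Q-1)y_j+Qz_j=(\kappa+1)Q^2 .$$
This is expressed by the word equation
$$X_1^{J_{1+j}}\cdots X_\kappa^{J_{\kappa+j}}\,Y_j^{Q-1}Z_j^{Q}=0^{(\kappa+1)Q^2},$$
which also forces its variables to be powers of $0$.

Put $\theta=0^K10^K$. For a power $X_i$ of $0$, the equation
$$U_i\,\theta X_i\theta\,U_i'=\theta\prod_{x\in A_i}(0^x\theta)$$
can be satisfied exactly when $|X_i|\in A_i$. Add these equations, and the corresponding ones for $Y_j$ and $A'_j$. We now have $7\kappa$ variables.

Next we merge the equations into one equation $\alpha_0=w_0$. Concatenate the left-hand sides, and likewise the right-hand sides, placing $\sigma=0^K10^K10^K$ before, between and after them. The subword $10^K1$ occurs in $w_0$ only in these copies of $\sigma$. So the copies on the two sides must align, and $\alpha_0=w_0$ is equivalent to the system.

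Finally we remove the letters from the left-hand side. Let a bar denote replacing $0$ and $1$ by new variables $T_0$ and $T_1$. Put $\eta=0^{K+1}\sigma$ and $M=|\eta||w_0|+1$, and set
$$\alpha=\bar\eta\,\bar\alpha_0^{\,M},\qquad w=\eta\,w_0^M .$$
A solution of $\alpha_0=w_0$ extends to a solution of $\alpha=w$ by $T_0\mapsto0$ and $T_1\mapsto1$.

Conversely, let $h(\alpha)=w$. Since $M>|\eta|$, comparing lengths gives $|h(\bar\alpha_0)|\le|w_0|$. Both $T_0$ and $T_1$ occur in $\bar\alpha_0$, so $|h(\bar\eta)|\le|\eta||w_0|<M$. As $|h(\bar\eta)|\equiv|\eta|\pmod M$, it follows that $h(\bar\eta)=\eta$ and $h(\bar\alpha_0)=w_0$.

The word $\eta$ has two ones and $4K+1$ zeros. Counting ones in $h(\bar\eta)=\eta$ shows that $h(T_0)$ has none and $h(T_1)$ has exactly one. Counting zeros, and using that $4K+1$ is odd, then gives $h(T_0)=0$ and $h(T_1)=1$. So $h$ solves $\alpha_0=w_0$.

The word $w$ has the required form. For fixed $\kappa$ and $K$, the construction takes time polynomial in $Q$ and $\nu$, of absolute degree. □

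### 4.2 L-Systems

**Theorem 3.** *Assume ETH. There are constants $c>0$ and $c_0$ such that, for all fixed $m\ge2$ and $k,l\ge0$ with $m^{k+l+1}\ge c_0$, the existence of a compatible deterministic $(k,l)$-system over $m$ letters cannot be decided in time $O(S(\varrho)^{c\,m^{k+l+1}})$. This holds even for sequences of the form $\varrho=(w_1,w_2,\varepsilon)$.*

*Proof.* Put $K=k+l+1$, assume $m^K\ge64$, and let $\kappa=\lfloor m^K/32\rfloor$. Let $0,1\in V$. Given a graph $H$, construct $\alpha=w$ by Proposition 3.

The de Bruijn graph has vertex set $V^{K-1}$. Each word of $V^K$ is an edge from its prefix to its suffix, and we identify it with the corresponding unshortened window. This graph has a Hamiltonian cycle [18], which we fix. For $K=1$ the cycle is a single loop.

Call an edge *free* if it is not on the cycle and is not one of the $K+1$ words over $\{0,1\}$ with at most one $1$. The number of free edges is at least
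$$m^K-m^{K-1}-K-1\ \ge\ m^K/4\ \ge\ 7\kappa+2 .$$
Assign a different free edge to each variable $x$ of $\alpha$. Let $W_x$ be a closed walk that starts at $0^{K-1}$, follows the cycle to this edge, crosses it, and follows the cycle back to $0^{K-1}$. The assigned edge is the only free edge of $W_x$, and it is used once.

Concatenate the walks $W_x$ in the order in which the variables occur in $\alpha$. Let $w_1$ be the word spelled by the resulting walk, including the initial $0^{K-1}$. Put $w_2=w$ and $\varrho=(w_1,w_2,\varepsilon)$.

The unshortened windows of $w_1$ are the edges of the walk, in order. Its shortened windows also occur in $w_2$, because both words begin and end with $0^{K-1}$ and have length at least $K$. No window of $w_2$ is a free edge.

If $h(\alpha)=w$, give the edge assigned to $x$ the successor $h(x)$, and give every other window the successor $\varepsilon$. Then $w_1\Rightarrow w_2\Rightarrow\varepsilon$.

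Conversely, a compatible system erases every window of $w_2$, and therefore every shortened window of $w_1$. Define $h(x)$ as the concatenation of the successors along $W_x$. Then $h(\alpha)=w$. Hence a compatible system exists if and only if $H$ is 3-colourable.

For fixed $m,k,l$, both $S(\varrho)$ and the construction time are $O(2^{c_1\nu/\kappa})$. Since $m^K\le64\kappa$, an algorithm as in the statement would decide 3-colourability in time
$$O\big(2^{c_1\nu/\kappa}+2^{64cc_1\nu}\big).$$
Take $c=\delta/(64c_1)$, and take $c_0\ge64$ large enough that $\kappa\ge c_1/\delta$. This time is then $O(2^{\delta\nu})$, contradicting ETH. □

Theorems 2 and 3, with the bound $r<4m^{k+l+1}$, give the following.

**Corollary 2.** *Assume ETH. For fixed $m\ge2$ and $k,l\ge0$, the infimum of the exponents $d$ for which deterministic $(k,l)$ inference, with erasing allowed, can be solved in time $O(S(\varrho)^d)$ is $\Theta(m^{k+l+1})$ as $m^{k+l+1}\to\infty$.*

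## 5 Conclusions and Future Directions

Exhaustive search over successor lengths is not optimal for inferring deterministic L-systems. The exponent $r$ can be lowered to $0.568r+O(1)$ on all inputs, at the price of a factor $2^{O(r^2)}$. Under ETH, the worst-case exponent remains proportional to $m^{k+l+1}$. The improvement is asymptotic: the hidden constants are large, and we make no claim about running times on small models.

Several questions remain. What is the best constant in place of $\gamma$? The loss in (4) comes from guessing the value of each short variable separately, and sharing these guesses might bring the constant below $1/2$. Can the factor $2^{O(r^2)}$ be reduced to $2^{O(r\log r)}$? Finally, does Theorem 3 remain true when erasing productions are forbidden?
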